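# On Interchanging Subdifferentiation with Several Conditional Expectations at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let each coordinate of $\mathbb R^n$ be conditioned on its own σ-field. We ask when this operation commutes with subdifferentiation of a convex integrand. Finiteness and norm-continuity conditions are assumed, and the closed effective domain is measurable with respect to the common information. If the conditional expectations commute with one another, the interchange is valid whenever the domain is closed under the coordinatewise median. No other constant domain has this property for all commuting families. For σ-fields generated by independent nonatomic signals, we also find all the patterns of observation under which the interchange is valid on every domain. They are described by four forbidden subpatterns.

---

Rockafellar and Wets [11] showed that conditional expectation and subdifferentiation commute when the effective domain of the integrand is known to the observer. We study the same identity when each coordinate of the argument has a different observer. Knowledge of the domain is then no longer enough, and we determine which shapes of the domain, and which patterns of information, preserve the identity.

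Let $(\Omega,\mathcal A,P)$ be a complete probability space, and let $\mathcal G_1,\dots,\mathcal G_n$ be sub-σ-fields containing a common σ-field $\mathcal G$. All σ-fields are taken to contain the null sets. Put

$$\mathbf Ev=(E^{\mathcal G_1}v_1,\dots,E^{\mathcal G_n}v_n),\qquad \mathcal W=\prod_i L^\infty(\mathcal G_i),\qquad \mathcal U=\prod_i L^1(\mathcal G_i).$$

The elements of $\mathcal W$ are called *policies*. For a normal convex integrand $f:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$, let $I_f(x)=Ef(\cdot,x(\cdot))$ on $L_n^\infty(\mathcal A)$, and let $J_f$ be its restriction to $\mathcal W$. Subgradients of $J_f$ are taken in $\mathcal U$. Those of $I_f$ are taken in $L^1_n(\mathcal A)$, so that where $I_f(x)$ is finite they are the integrable selections of $\partial f(\cdot,x(\cdot))$.

Following [11], we impose three conditions, and call $f$ *admissible* if it satisfies them:

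(1) the multifunction $D(\omega)=\operatorname{cl}\operatorname{dom}f(\omega,\cdot)$ is $\mathcal G$-measurable;

(2) $I_f(x)<+\infty$ for every policy with $x(\omega)\in\operatorname{dom}f(\omega,\cdot)$ a.s.;

(3) $I_f$ is finite and norm continuous at some policy.

The identity in question is

$$\partial J_f(x)=\mathbf E\,\partial I_f(x)\quad\text{for all }x\in\mathcal W.\tag{4}$$

The inclusion $\supset$ always holds.

When every $\mathcal G_i$ equals $\mathcal G$, the functional $J_f$ is the integral of $E^{\mathcal G}f$. Then (4) is the theorem of [11], which extended a result of Bismut [2] from interior points to all points. For nested σ-fields the identity goes back to [10]. Pennanen and Perkkiö [7, Corollary 8] prove it in that case for more general random domains, possibly without interior.

For σ-fields that are not nested, the closest work is that of Evstigneev, Vanaei and Zhitlukhin [5]; see also [4]. They obtain integrable multipliers for arbitrary σ-fields when the feasible set is a product. They also allow a coupling constraint if it is assigned to a decision maker who knows all that the other participants know, and who can always satisfy it by changing his own decision. The results below allow constraints between coordinates with incomparable information, and they have converses.

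An example shows the difficulty. Let $(\xi_1,\xi_2)$ be uniform on $\{0<\xi_1<\xi_2<1\}$, let $\mathcal G_i=\sigma(\xi_i)$, and let $f$ be the indicator of $\{y_1\le y_2\}$. A policy of finite cost satisfies $y_1(s)\le y_2(s)$ for almost every $s$. Hence $x=(\xi_1,\xi_2)$ maximizes $\int_0^1(y_1-y_2)\,ds$ among such policies, and $\partial J_f(x)\ne\{0\}$. But $x_1<x_2$ a.s., so $\partial I_f(x)=\{0\}$. The multiplier is concentrated on the diagonal, which is a null set.

Write $B=[-1,1]^n$. By a *domain* we mean a $\mathcal G$-measurable closed-convex-valued multifunction $D$ such that $D\supset x^0+rB$ a.s. for some $x^0\in L^\infty_n(\mathcal G)$ and $r>0$. A constant domain is thus a closed convex set with nonempty interior. As we shall see, the multifunction in (1) is a domain whenever $f$ is admissible. A domain $D$ is *exact* if (4) holds for every admissible $f$ with $\operatorname{cl}\operatorname{dom}f=D$.

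A subset of $\mathbb R^n$ is *median-closed* if it contains the coordinatewise median of any three of its points. For closed convex sets with interior, this means that the set can be described by convex constraints on two coordinates at a time. The intersection of the three cylinders $y_i^2+y_l^2\le1$ in $\mathbb R^3$ is median-closed. The Euclidean ball and the half-space $y_1+y_2+y_3\le0$ are not.

**THEOREM 1.**

*(a) If the operators $E^{\mathcal G_i}$ commute with one another, every domain with median-closed values is exact.*

*(b) Let $D$ be a constant domain that is not median-closed. Then $D$ fails to be exact for a commuting family of the following form. The variables $\xi_1,\xi_2,\xi_3$ are independent and uniform, three suitable coordinates observe $(\xi_2,\xi_3)$, $(\xi_1,\xi_3)$ and $(\xi_1,\xi_2)$, and the others observe nothing.*

*(c) A constant domain is exact for all families of σ-fields, commuting or not, if and only if it is a product of intervals.*

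The sufficiency in (c) is essentially in [5], and is included for comparison.

Next we fix the information and let the domain vary. Let $\xi_1,\dots,\xi_N$ be real *signals* with continuous distribution functions, such that $\mathcal G,\xi_1,\dots,\xi_N$ are independent. A *pattern* is a list of subsets $S_1,\dots,S_n$ of $\{1,\dots,N\}$. It defines the commuting family

$$\mathcal G_i=\mathcal G\vee\sigma(\xi_j:j\in S_i).\tag{5}$$

A *subpattern* is obtained by deleting some coordinates and some signals and renumbering. Let $T_i$ be the set of signals that $i$ shares with some coordinate that is not strictly better informed:

$$T_i=\bigcup\{S_i\cap S_l\mid l\ne i,\ S_l\text{ does not strictly contain }S_i\}.$$

**THEOREM 2.** *For the σ-fields (5), the following are equivalent.*

*(a) Every domain is exact.*

*(b) The sets $T_1,\dots,T_n$ are totally ordered by inclusion.*

*(c) None of the following is a subpattern:*

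$$\begin{array}{ll}
\text{I.} & \{2,3\},\ \{1,3\},\ \{1,2\};\\
\text{II.} & \{1\},\ \{1\},\ \{2\},\ \{2\};\\
\text{III.} & \{1,3\},\ \{1,2\},\ \{2\},\ \{2\};\\
\text{IV.} & \{1,3\},\ \{1,2\},\ \{2,4\}.
\end{array}$$

In every counterexample below $\partial I_f(x)=\{0\}$, so taking a closure on the right of (4) would change neither theorem.

The proofs use four lemmas. The first adapts the argument of [11]. The second and third give an elimination procedure of Fourier–Motzkin type, in which multipliers are recombined by the conditional product familiar from Vorob'ev's work on marginals [13]. The fourth produces the counterexamples.

We use the standard measurability and selection theorems of [12, Chapter 14] without further mention. We also use the fact that $E^{\mathcal H}$ maps the integrable selections of an $\mathcal H$-measurable closed-convex-valued multifunction to selections of the same multifunction.

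A policy $x$ is *feasible* if $x\in D$ a.s. We say that $u\in\mathcal U$ is *normal* at a feasible $x$ if $E[u\cdot(y-x)]\le0$ for all feasible policies $y$. The pointwise normal cone is denoted by $N_D(x)$.

**LEMMA 1.** *If $f$ is admissible, $\operatorname{cl}\operatorname{dom}f$ is a domain. A domain $D$ is exact if and only if, for every feasible $x$ and every $u$ normal at $x$,*

$$u=\mathbf Ev\quad\text{for some integrable }v\text{ with }v\in N_D(x)\text{ a.s.}\tag{6}$$

*Proof.* Let $f$ be admissible and let $x^1$ be the policy in (3). For small $r$, the function $f(x^1+h)$ is integrable at each vertex $h$ of $rB$. Thus $x^1+rB\subset D$ a.s., and by (1) the same holds with $x^0=E^{\mathcal G}x^1$ in place of $x^1$. So $D$ is a domain.

Condition (6) is (4) for the indicator of $D$, which is admissible. It is therefore necessary.

For sufficiency, note that a measurable selection $v^1$ of $\partial f(x^1)$ satisfies $r|v^1|\le\max_h f(x^1+h)-f(x^1)$, the maximum being over the vertices. Hence $v^1$ is integrable and $I_{f^*}(v^1)$ is finite. By [9, Corollary 1B], every subgradient of $I_f$ at $x$ in $(L_n^\infty)^*$ then has the form $v+v_s$, where

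$$v\in\partial I_f(x),\qquad v_s[y-x]\le0\quad\text{for all }y\in\operatorname{dom}I_f .$$

Let $u\in\partial J_f(x)$. By (3) and the sum rule, some such $v+v_s$ agrees with $u$ on $\mathcal W$. If $y$ is feasible and $0<\varepsilon<1$, the policy $(1-\varepsilon)y+\varepsilon x^0$ takes its values in $\operatorname{int}D\subset\operatorname{dom}f$. By (2) it belongs to $\operatorname{dom}I_f$. Letting $\varepsilon\to0$, we find that $u-\mathbf Ev$ is normal at $x$.

By (6), $u-\mathbf Ev=\mathbf Ew$ for an integrable $w\in N_D(x)$. Then $v+w\in\partial f(x)$ a.s. and $\mathbf E(v+w)=u$. □

We say that a domain *involves* only certain coordinates if it is a.s. invariant under translation in all the others.

**LEMMA 2.** *Let $D=D_0\cap C$ be a domain, where $D_0$ and $C$ are domains. Suppose that $D_0$ does not involve coordinate $k$, and that $C$ involves only coordinates $i$ with $\mathcal G_i\subset\mathcal G_k$. Let $D_R'$ be the projection of $D\cap RB$ that deletes coordinate $k$. If $D'_R$ is exact for the remaining σ-fields for all large $R$, then $D$ is exact.*

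*Proof.* Let $u$ be normal at $x$, and take $R$ large, with $x$ a.s. in the interior of $RB$. Write $y=(y',y_k)$ and define

$$\varphi(\omega,y')=\inf\{-u_k(\omega)t\mid (y',t)\in D(\omega)\cap RB\}.$$

This is a normal convex integrand. Its effective domain is $D_R'$, on which $|\varphi|\le R|u_k|$. So $\varphi$ is admissible.

If $y'$ is a feasible policy for $D'_R$, the infimum is taken over $\{t\in[-R,R]\mid(y',t)\in C\}$. This is a nonempty compact interval, and it is $\mathcal G_k$-measurable. Choosing an endpoint according to the sign of $u_k$, we obtain a feasible policy $y=(y',y_k)$ with $\varphi(y')=-u_ky_k$. Therefore

$$E[u'\cdot y']-I_\varphi(y')=E[u\cdot y]\le E[u\cdot x]\le E[u'\cdot x']-I_\varphi(x').$$

This shows that $u'\in\partial J_\varphi(x')$. Taking $y'=x'$ shows also that $\varphi(x')=-u_kx_k$ a.s.

By hypothesis there is an integrable $v'\in\partial\varphi(x')$ with $E^{\mathcal G_i}v'_i=u_i$ for $i\ne k$. For $(y',t)\in D\cap RB$ we have

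$$-u_kt\ \ge\ \varphi(y')\ \ge\ -u_kx_k+v'\cdot(y'-x').$$

Hence $(v',u_k)\in N_{D\cap RB}(x)=N_D(x)$, which is (6). □

The next lemma replaces a coordinate, within one constraint, by an upper and a lower bound that use less information. Let $y[t]$ denote $y$ with its $k$th coordinate replaced by $t$.

**LEMMA 3.** *Let $D=D_0\cap C$ be a domain, where $D_0$ and $C$ are domains. Let $\mathcal H\supset\mathcal G$ be a σ-field that contains $\mathcal G_i$ for every $i\ne k$ involved in $C$, and suppose that $E^{\mathcal H}$ commutes with $E^{\mathcal G_k}$. Add two coordinates $z^-,z^+$, each with the σ-field $\mathcal K=\mathcal G_k\cap\mathcal H$, and put*

$$\hat D=\{(y,z^-,z^+)\mid y\in D_0,\ \ z^-\le y_k\le z^+,\ \ y[z^-]\in C,\ \ y[z^+]\in C\}.$$

*Then $\hat D$ is a domain. If it is exact, so is $D$.*

*Proof.* The set $\hat D$ contains the cube of radius $r/4$ about $\hat x^0=(x^0,x^0_k-r/2,x^0_k+r/2)$, so it is a domain. By convexity, its projection on $y$ lies in $D$.

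Let $u$ be normal at $x$. Let $z^-$ and $z^+$ be the endpoints of the support of the conditional law of $x_k$ given $\mathcal K$. Since $E^{\mathcal H}E^{\mathcal G_k}=E^{\mathcal K}$, this is also the conditional law of $x_k$ given $\mathcal H$. The closed interval $\{t\mid x[t]\in C\}$ is $\mathcal H$-measurable and contains $x_k$ a.s., so it contains $z^\pm$ a.s. Thus $\hat x=(x,z^-,z^+)$ is a feasible policy for $\hat D$, and $(u,0,0)$ is normal there.

Let $\hat v\in N_{\hat D}(\hat x)$ be given by (6). The five constraints defining $\hat D$ have a common interior point. So $\hat v$ is a sum of five measurable vectors $a_p$, each normal to one of the constraints [8, Corollary 23.8.1]. They are integrable, because

$$\frac r4\sum_p|a_p|\le\sum_p a_p\cdot(\hat x-\hat x^0)=\hat v\cdot(\hat x-\hat x^0).$$

In components, we obtain integrable functions

$$w^0\in N_{D_0}(x),\qquad w^\pm\in N_C(x[z^\pm]),\qquad\lambda^\pm\ge0,\qquad\lambda^\pm(x_k-z^\pm)=0,\tag{7}$$

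such that

$$\begin{aligned}
E^{\mathcal G_i}(w^0_i+w_i^++w_i^-)&=u_i\qquad(i\ne k),\\
E^{\mathcal G_k}(w^0_k+\lambda^+-\lambda^-)&=u_k,\\
E^{\mathcal K}w_k^\pm&=\pm E^{\mathcal K}\lambda^\pm .
\end{aligned}\tag{8}$$

The functions $x_k-z^\pm$ are $\mathcal G_k$-measurable. The cones $N_C(x[z^\pm])$ are $\mathcal H$-measurable, and $w_i^\pm=0$ if $i$ is not involved in $C$. We may therefore replace $\lambda^\pm$ by $E^{\mathcal G_k}\lambda^\pm$ and $w^\pm$ by $E^{\mathcal H}w^\pm$ without disturbing (7) or (8).

Now define $\rho^\pm=\lambda^\pm/E^{\mathcal K}\lambda^\pm$, with $0/0=1$. These functions are nonnegative and $\mathcal G_k$-measurable, and $E^{\mathcal H}\rho^\pm=E^{\mathcal K}\rho^\pm=1$. Hence $\rho^\pm w^\pm$ is integrable, and

$$E^{\mathcal H}(\rho^\pm w^\pm)=w^\pm,\qquad E^{\mathcal G_k}(\rho^\pm w_k^\pm)=\rho^\pm E^{\mathcal K}w^\pm_k=\pm\lambda^\pm .\tag{9}$$

By (8) and (9), the function $v=w^0+\rho^+w^++\rho^-w^-$ satisfies $\mathbf Ev=u$.

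It remains to check that $v\in N_D(x)$. Since $x\in C$, (7) gives

$$\rho^\pm w^\pm\cdot(x-x[z^\pm])=\rho^\pm w_k^\pm(x_k-z^\pm)\le0 .$$

By (9) the expectation of this quantity is $\pm E[\lambda^\pm(x_k-z^\pm)]=0$, so it vanishes a.s. Thus $\rho^\pm w^\pm$, which is normal to $C$ at $x[z^\pm]$, is also normal to $C$ at $x$. □

For a constant domain $D$, call $u$ a *hidden normal* if $u\ne0$ and $u$ is normal at a policy that lies a.s. in $\operatorname{int}D$. A hidden normal violates (6).

**LEMMA 4.** *Let $\xi$ be uniform on a bounded open convex set $W\subset\mathbb R^d$, let $\mathcal G_i=\sigma(\xi_j:j\in S_i)$, and let $D$ be a constant domain. Let $x$ be a policy, given by bounded Borel functions of the observed signals, with $x\in\operatorname{int}D$ a.s. Suppose that a probability measure $\pi$ on $\operatorname{cl}W$ has the following properties:*

*(i) $x\in\operatorname{bd}D$ holds $\pi$-a.e.;*

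*(ii) each $S_i$-marginal of $\pi$ is absolutely continuous with respect to the law of $(\xi_j)_{j\in S_i}$;*

*(iii) $\operatorname{supp}\pi+V\subset W$ for some open set $V$ with $0\in\operatorname{cl}V$.*

*Then there is a hidden normal at $x$.*

*Proof.* Let $y$ be a feasible policy, represented by bounded Borel functions $y_i$ on $\mathbb R^{S_i}$. By (iii) and Fubini's theorem, for almost every $h\in V$ we have $y(\cdot+h)\in D$ $\pi$-a.e. As $h\to0$, the translates of $y_i$ converge to $y_i$ locally in Lebesgue measure on $\mathbb R^{S_i}$. By (ii) they converge in $\pi$-measure. Since $D$ is closed, $y\in D$ $\pi$-a.e.

Let $\nu$ be a Borel unit normal to $D$ at $x$, defined $\pi$-a.e. Let $u_i$ be the density provided by (ii) for the $S_i$-marginal of the signed measure $\nu_i\pi$. Then

$$E[u\cdot(y-x)]=\int\nu\cdot(y-x)\,d\pi\le0 .$$

The inequality is strict if $y$ is a constant in $\operatorname{int}D$, so $u\ne0$. □

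*Proof of Theorem 1.* We first recall the description of median-closed sets. It is an instance of the Baker–Pixley theorem [1]; see [3] for its use with linear constraints.

A closed half-space involving at most two coordinates is median-closed. Indeed, each of the two terms of its linear form is, at the median, no larger than at two of the three given points. One of the points therefore serves for both terms. It follows that every intersection of closed convex constraints on two coordinates is median-closed.

Conversely, let $D$ be median-closed, and suppose that on every pair of coordinates $y$ agrees with some point of $D$. By induction, the same is true on every set of $m\ge3$ coordinates: take three points of $D$, each agreeing with $y$ on all but a different one of these coordinates, and form their median. So $y\in D$. If $D$ is closed and convex with nonempty interior, we may apply this to the points strictly between $y$ and an interior point, and obtain

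$$D=\bigcap_{i\le l}\{y\mid(y_i,y_l)\in D_{il}\},\tag{10}$$

where $D_{il}$ is the closure of the projection of $D$ on coordinates $i,l$.

**(a)** Let $\mathcal L$ be the finite family of all intersections of the $\mathcal G_i$. Their conditional expectations are products of the $E^{\mathcal G_i}$, so they commute. The *height* of a member of $\mathcal L$ is the number of members that it contains.

We prove the assertion in all dimensions, for coordinates whose σ-fields belong to $\mathcal L$. The induction is on the greatest height that occurs, and then on the number of coordinates attaining it. In dimension zero there is nothing to prove.

Let $\mathcal G_k$ have the greatest height, and write $D$ in the form (10). For each $i$ with $\mathcal G_i\not\subset\mathcal G_k$ in turn, apply Lemma 3 to the constraint on $(y_i,y_k)$, with $\mathcal H=\mathcal G_i$. That constraint is replaced by

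$$z_i^-\le y_k\le z_i^+,\qquad(y_i,z_i^-)\in D_{ik},\qquad(y_i,z_i^+)\in D_{ik}.$$

The new coordinates have the σ-field $\mathcal G_i\cap\mathcal G_k$. It is strictly smaller than $\mathcal G_k$, since $\mathcal G_k$ is maximal.

The resulting domain is still described by constraints on two coordinates, so it is median-closed. Moreover, $y_k$ now occurs only together with coordinates whose σ-fields lie in $\mathcal G_k$, so Lemma 2 applies. Intersection with $RB$ and projection both preserve median-closedness. The projected domains have one coordinate fewer of the greatest height, and are exact by induction. Hence $D$ is exact.

**(b)** A closed convex set with interior is the intersection of its tangent half-spaces, that is, of the supporting half-spaces at the points where there is only one [8, Theorem 18.8]. Since $D$ is not median-closed, one of these involves at least three coordinates, say the first three. After translating and rescaling coordinates, we may suppose that the point of tangency is $0$ and that the outer normal begins with $(1,1,1)$. Our policy will have $x_4=\dots=x_n=0$.

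There are an open square $U$ about $0\in\mathbb R^2$, a number $\eta>0$ and a convex function $g$ on $U$ with the following properties. First, $|g|<\eta$, and all subgradients of $g$ lie in $[\frac12,2]^2$. Second, for $y\in U$ and $|y_3|\le\eta$, the point $(y,y_3,0,\dots,0)$ is interior to $D$ if $y_3+g(y)<0$, and is on the boundary if $y_3+g(y)=0$.

By the theorem of Alexandrov and Mignot [12, Theorem 12.65], the mapping $\partial g$ is differentiable almost everywhere. As it is bounded, there are $M>0$ and a compact set $K\subset U$ of positive area such that $g$ is differentiable on $K$ and

$$|w-\nabla g(z)|\le M|y-z|\qquad\text{for all }z\in K,\ y\in U,\ w\in\partial g(y).$$

In particular $\nabla g$ is $M$-Lipschitz on $K$, and

$$g(y)\le g(z)+\nabla g(z)\cdot(y-z)+M|y-z|^2\qquad(z\in K,\ y\in U).\tag{11}$$

By Fubini's theorem, some line of direction $(1,1)$ meets $K$ in a set of positive length. Choose $z^0\in K$ so that $0$ is a density point of $T=\{\tau\mid z^0+(\tau,\tau)\in K\}$. For $j=1,2$, extend $\tau\mapsto\partial_jg(z^0+(\tau,\tau))$ from $T$ to a $2M$-Lipschitz function $\gamma_j:\mathbb R\to[\frac12,2]$. Define

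$$A_j(\tau)=\int_0^\tau e^{Ls}\gamma_j(s)\,ds\qquad(|\tau|\le1/L).$$

Take $L$ so large that $z^0+[-1/L,1/L]^2\subset U$ and $e^{-1}(L/2-2M)\ge6M$. Then $A_j$ is $C^1$, with $A_j'>0$ and $A_j''\ge6M$ a.e.

Consider points $z=z^0+(\tau,\tau)$ and $y=z^0+(\tau_1,\tau_2)$ of this smaller square. We claim that

$$\tau\in T,\quad A_1(\tau_1)+A_2(\tau_2)=A_1(\tau)+A_2(\tau),\quad y\ne z\quad\Longrightarrow\quad g(y)<g(z).\tag{12}$$

Indeed, the strong convexity of the $A_j$ gives

$$0\ge e^{L\tau}\nabla g(z)\cdot(y-z)+3M|y-z|^2 .$$

By (11), then, $g(y)-g(z)\le(1-3/e)M|y-z|^2<0$.

Let $\xi$ be uniform on $(-\delta,\delta)^3$, where $[-2\delta,2\delta]$ lies in the ranges of $A_1$ and $A_2$. Put

$$\tau_1=A_1^{-1}(\xi_2-\xi_3),\qquad\tau_2=A_2^{-1}(\xi_3-\xi_1),\qquad\tau=(A_1+A_2)^{-1}(\xi_2-\xi_1),$$

$$x_1=z^0_1+\tau_1,\qquad x_2=z_2^0+\tau_2,\qquad x_3=\begin{cases}-g(z^0+(\tau,\tau))&\text{if }\tau\in T,\\-\eta&\text{otherwise.}\end{cases}$$

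This is a policy for the family in the statement. By (12), it is interior to $D$ except on the null set

$$\xi=(\sigma-A_2(\tau),\ \sigma+A_1(\tau),\ \sigma),\qquad\tau\in T,\tag{13}$$

where it is on the boundary.

Let $\pi$ be the image under (13) of the uniform distribution of $(\sigma,\tau)$ on $[-\varepsilon,\varepsilon]\times(T\cap[-\varepsilon,\varepsilon])$. For small $\varepsilon$ it has compact support in the open cube. Each of the three maps $(\sigma,\tau)\mapsto(\xi_j,\xi_l)$ is a diffeomorphism onto its image, since $A_1'$, $A_2'$ and $A_1'+A_2'$ are positive. So the two-dimensional marginals of $\pi$ are absolutely continuous, and Lemma 4 gives a hidden normal.

**(c)** If $D$ is a product, Lemma 2 removes the coordinates one at a time.

Otherwise some tangent half-space involves two coordinates, say the first two. Normalize as in (b) and hold the other coordinates at $0$. Near the origin, $D$ is described by $y_2+g(y_1)\le0$, with $g$ convex and strictly increasing. For small $\delta$, let $\xi$ be uniform on $\{-\delta<\xi_1<\xi_2<\delta\}$. Put $S_1=\{1\}$, $S_2=\{2\}$ and $S_i=\emptyset$ for $i>2$, and take $(x_1,x_2)=(\xi_1,-g(\xi_2))$. Lemma 4 applies, with $\pi$ uniform on the middle half of the diagonal and $V=\{-\delta/2<h_1<h_2<\delta/2\}$. □

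*Proof of Theorem 2.* We may suppose that the signals are uniform on $(0,1)$.

**(b) implies (a).** We use induction on the number of signals in $\bigcup S_i$, and then on $n$.

Suppose first that some $S_k$ contains all the others. Lemma 2, with $D_0=\mathbb R^n$, deletes coordinate $k$. This leaves $T_i$ unchanged if $S_i\ne S_k$. If $S_i=S_k$, the new $T_i$ is the union of the other remaining sets $S_l$, so it contains every other new $T_l$. Thus (b) persists, and the induction applies.

Otherwise there are two distinct maximal sets $S_k$ and $S_m$, and we may assume $T_k\subset T_m$. Then $T_k\subset S_m$, so $T_k\ne S_k$. By maximality,

$$T_k=S_k\cap\bigcup_{l\ne k}S_l .$$

Apply Lemma 3 with $C=D$, $D_0=\mathbb R^n$ and $\mathcal H=\bigvee_{l\ne k}\mathcal G_l$. In $\hat D$ the coordinate $y_k$ occurs only in $z^-\le y_k\le z^+$, so Lemma 2 deletes it. The effect on the pattern is to replace $S_k$ by two copies of $T_k$, and at least one signal disappears.

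For the two new coordinates, the new $T$-set is $T_k$. For an old coordinate $i$ we have $S_i\cap T_k=S_i\cap S_k$. Moreover $T_k$ strictly contains $S_i$ exactly when $S_k$ does, unless $S_i=T_k$. So $T_i$ is either unchanged or becomes $T_k$. Again (b) persists, and the induction applies.

**(a) implies (c).** A hidden normal for a subpattern yields one for the whole pattern. To see this, leave the extra coordinates unconstrained and put $x_i=u_i=0$ there. Conditioning on the retained signals turns a feasible policy into a feasible policy for the subpattern, without changing $E[u\cdot y]$. It is therefore enough to find a hidden normal for each of I–IV.

For I, apply the proof of Theorem 1(b) to $\{y_1+y_2+y_3\le0\}$. In this special case the singular measure involved is essentially that of [6, Remark 2.10 and Example 2.11].

For II, write $s=\xi_1$, $t=\xi_2$, and take

$$D^*=\{y\mid(y_1-y_3)_+^2+(y_4-y_2)_+^2\le4\},\qquad x^*=(\cos s,\,-\sin s,\,-\cos t,\,\sin t).$$

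At $x^*$ the left side of the constraint equals $2+2\cos(s-t)$, which is less than $4$ except on the diagonal. Lemma 4, with $\pi$ uniform on the middle half of the diagonal, gives a hidden normal $u^*$ at $x^*$.

For III, name the coordinates $a,b,c,c'$. For IV, name them $a,b,c$ and put $c'=c$. In both cases let $D$ be defined by

$$(a-c)_+^2\ \le\ b\ \le\ 4-(c'-a)_+^2 .\tag{14}$$

This is a constant domain. For a policy $y$ define

$$\Lambda y=\big(E[a\mid s,\,\xi_3<\tfrac12],\ E[a\mid s,\,\xi_3>\tfrac12],\ E[c\mid t,\,\xi_4<\tfrac12],\ E[c'\mid t,\,\xi_4>\tfrac12]\big),$$

omitting the conditions on $\xi_4$ in case III. The map $\Lambda$ is onto the policies of II.

Hold $(s,t)$ fixed, and with it $b$. Average the first inequality of (14) over the lower halves of the remaining signals, and the second over the upper halves. By Jensen's inequality, $\Lambda$ maps feasible policies to policies feasible for $D^*$.

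Define a policy $x$ as follows. Let $a=x_1^*$ if $\xi_3<\frac12$, and $a=x_2^*$ otherwise. In III let $(c,c')=(x_3^*,x_4^*)$. In IV let $c=x_3^*$ if $\xi_4<\frac12$, and $c=x_4^*$ otherwise. Let $b$ be the midpoint of $(x_1^*-x_3^*)^2$ and $4-(x_4^*-x_2^*)^2$.

Since $x_2^*\le a\le x_1^*$, $c\ge x_3^*$ and $c'\le x_4^*$, both inequalities in (14) are strict a.s. Also $\Lambda x=x^*$. The functional $y\mapsto E[u^*\cdot\Lambda y]$ is nonzero and is represented by an element of $\mathcal U$. That element is a hidden normal at $x$.

**(c) implies (b).** Suppose that (c) holds and that $T_a$ and $T_c$ are incomparable. Then $S_a$ and $S_c$ are incomparable, because $S_a\subset S_c$ would give $T_a\subset S_a\subset T_c$. Consequently $S_a\cap S_c\subset T_a\cap T_c$, and there are signals

$$s\in T_a\setminus S_c,\qquad t\in T_c\setminus S_a .$$

By the definition of $T_a$, some $a'\ne a$ sees $s$ and is not strictly better informed than $a$. Choose $c'$ in the same way for $c$ and $t$.

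If $a'$ sees $t$, there must be a signal $p\in S_a\setminus S_{a'}$. A coordinate that sees $t$ but not $s$ cannot then see $p$, for together with $a$ and $a'$ it would form I. In particular $p\notin S_c$. Symmetrically, if $c'$ sees $s$, there is $q\in S_c\setminus S_{c'}$, and $q\notin S_a$. There are three cases.

1. Neither $t\in S_{a'}$ nor $s\in S_{c'}$ holds. Then $a,a',c,c'$ form II on the signals $s,t$.

2. Exactly one holds, say $t\in S_{a'}$. Then neither $c$ nor $c'$ sees $p$, so $a,a',c,c'$ form III on $s,t,p$.

3. Both hold. If $q\notin S_{a'}$, then $a,a',c$ form IV on $s,t,p,q$. If $p\notin S_{c'}$, then $a,c',c$ form IV. Otherwise $a,c',c,a'$ form II on $p,q$.

Each case contradicts (c). □

**COROLLARY.** *For the σ-fields (5), suppose that every set $S_i$ occurs at least twice in the pattern, so that each observer controls a vector of dimension at least two. Then every domain is exact if and only if the $\mathcal G_i$ are nested.*

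*Proof.* In this case $T_i=S_i$ for all $i$. □

Thus, among these patterns, the nesting assumed in [7] and [10] cannot be weakened without restricting the domain.

## APPLICATION

Consider the team problem

$$\text{minimize }E f(\omega,x_1(\omega),\dots,x_n(\omega))\quad\text{over }x_i\in L^\infty(\mathcal G_i),\tag{15}$$

with $f$ admissible. Suppose that its domain is exact. By (4), a policy $x$ of finite cost solves (15) if and only if there is an integrable $v$ such that

$$E^{\mathcal G_i}v_i=0\ \text{ for all }i,\qquad x(\omega)\in\operatorname*{argmin}_y\,\{f(\omega,y)-v(\omega)\cdot y\}\ \text{ a.s.}\tag{16}$$

The prices $v$ have mean zero for each member of the team, and they allow the problem to be solved separately for each $\omega$.

By Theorem 1, condition (16) characterizes optimality under every pattern (5) when each constraint links at most two scalar decisions. Precedence constraints $x_i+d_{il}\le x_l$ among starting times are an example, with $d_{il}$ commonly known. No decision maker has to know what the others know, and the cost may couple all the decisions. By part (b), this fails for every constant domain that cannot be so described.

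Theorem 2 settles the case of delayed sharing. Suppose that there are at least two agents and at least two periods. In each period, each agent receives a new signal as in (5) and then chooses one real number. Agents remember their own signals, and every signal becomes public after $d$ periods.

If $d=1$, the set $T_i$ of a decision taken in period $t$ consists of all signals dated before $t$. These sets are nested, so (16) characterizes optimality for every admissible $f$. If $d\ge2$, the first two decisions of two agents form pattern II, and (16) fails for some admissible $f$. It also fails with $d=1$ if two agents each choose two numbers in the same period.

**REMARK.** Exactness depends on $P$ only through its null sets. Let $Q=ZP$ be an equivalent probability measure. If $u$ is normal at $x$ under $Q$, then $(u_iE^{\mathcal G_i}Z)_i$ is normal at $x$ under $P$. If $v$ represents the latter as in (6), then $v/Z$ represents $u$ under $Q$.

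Commutation in Theorem 1(a) and independence in Theorem 2 are therefore needed only under some equivalent measure. With $\mathcal G$ trivial, both results cover signals having an everywhere positive joint density, and in particular all nondegenerate Gaussian vectors. The example in the introduction shows that the conclusion can fail when the support is not a product.

## REFERENCES

[1] Baker, K.A. and A.F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143(1975): 165–174.

[2] Bismut, J.-M. Intégrales convexes et probabilités. *J. Mathematical Analysis and Applications*, 42(1973): 639–673.

[3] Bodirsky, M. and M. Mamino. A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068, 2018.

[4] Evstigneev, I.V. and M.I. Taksar. Convex stochastic optimization for random fields on graphs: a method of constructing Lagrange multipliers. *Mathematical Methods of Operations Research*, 54(2001): 217–237.

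[5] Evstigneev, I.V., M.J. Vanaei and M.V. Zhitlukhin. Team problems and stochastic programming. arXiv:2509.17222, 2025.

[6] Gladkov, N.A., A.V. Kolesnikov and A.P. Zimin. The multistochastic Monge–Kantorovich problem. arXiv:2008.07926, 2020.

[7] Pennanen, T. and A.-P. Perkkiö. Shadow price of information in discrete time stochastic optimization. *Mathematical Programming*, 168(2018): 347–367. Cited by the numbering of arXiv:1601.05202.

[8] Rockafellar, R.T. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[9] Rockafellar, R.T. Integrals which are convex functionals, II. *Pacific J. Mathematics*, 39(1971): 439–469.

[10] Rockafellar, R.T. and R.J-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 6(1976): 170–187.

[11] Rockafellar, R.T. and R.J-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. IIASA Working Paper WP-81-89, 1981; *Stochastics*, 7(1982): 173–182.

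[12] Rockafellar, R.T. and R.J-B. Wets. *Variational Analysis*. Springer-Verlag, Berlin, 1998.

[13] Vorob'ev, N.N. Consistent families of measures and their extensions. *Theory of Probability and its Applications*, 7(1962): 147–163.
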